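\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsthm,bm,bbold}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\title{Elementary solution of a rank-one tropical optimization problem
in project scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A short self-contained proof is given for the theorem of Krivulin and Gubanov
that describes all minimizers of a tropical conjugate quadratic form of rank one
under linear and box constraints. The original proof starts from the solution
for a form of arbitrary rank, and then eliminates roots and sums over
multi-indices from it. We work with the rank-one problem itself. One vector
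inequality gives the lower bound and shows that no solution is missed, and one
cycle-deletion argument shows that the proposed vectors are optimal. The proof
needs neither roots nor a linear order in the semifield. It also shows that the
double sums in the solution can be replaced by products of Kleene stars. As an
application, we obtain shorter formulas for the schedules that minimize the
makespan of a project or the spread of its start times.

\medskip
\textbf{Key-Words:} idempotent semifield, tropical optimization, rank-one
matrix, Kleene star, temporal project scheduling.

\medskip
\textbf{MSC (2020):} 90C24, 15A80, 90C47, 90B35
\end{abstract}

\section{Introduction}

When the activities of a project are tied together only by time lags, release
times and deadlines, the conditions on a schedule are linear in the sense of
tropical (idempotent) algebra \cite{Butkovic2010}. This often makes it possible
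to describe all optimal schedules by a formula. For the makespan and for the
spread of start times, the function to be minimized is
$\bm{x}^{-}\bm{p}\bm{q}^{-}\bm{x}$, a conjugate quadratic form of rank one, and
the constraints reduce to $\bm{B}\bm{x}\leq\bm{x}$ and
$\bm{g}\leq\bm{x}\leq\bm{h}$.

Krivulin \cite[Theorems~6--9]{Krivulin2017Makespan} solved this problem without
constraints, with the box constraint alone, and with the upper bound $\bm{h}$
omitted. Related problems are treated in \cite{Krivulin2020,Krivulin2021}. The
solution under all the constraints is the main result of Krivulin and Gubanov
\cite[Theorem~3]{Krivulin2024}.

Their proof, which is the only one known to us, has two stages. The first is the
solution for an arbitrary form $\bm{x}^{-}\bm{A}\bm{x}$, taken from
\cite[Theorem~7]{Krivulin2017Direct}. It rests on a solvability criterion for
linear inequalities and on binomial expansions of matrices and traces, and it
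expresses the minimum through $k$th roots of sums over multi-indices, for
$k=1,\ldots,n$. The second stage puts $\bm{A}=\bm{p}\bm{q}^{-}$ and removes the
terms with $k\geq2$ by three separate estimates, two of which use the tropical
inequality between the arithmetic and geometric means. Expansions and estimates
of the same kind are used in \cite{Krivulin2020}.

In this paper, we prove the theorem from the definitions, so that the general
problem, the expansions and the roots never arise. We multiply one inequality by
$\bm{h}^{-}$ and by $\bm{q}^{-}$ to obtain the two terms of the minimum. We then
verify the proposed solutions by substitution, with the help of one lemma that
follows from the pigeonhole principle. Besides being shorter, the argument
applies in every idempotent semifield, and gives formulas without double sums.

The individual devices are known. Proving a lower bound and then attaining it is
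the method used for the unconstrained problem in
\cite[Theorem~6]{Krivulin2017Makespan}. A bound on the objective function is
rewritten as a linear inequality in \cite{Krivulin2017Direct}, and the
absorption of a repeated rank-one factor is used in \cite{Krivulin2024}. Our
lemma adapts the classical cycle-deletion proof of Carr\'e's inequality
$\bm{B}^{k}\leq\bm{B}^{\ast}$ \cite{Carre1971}. The contribution is to show that
these devices suffice for the whole theorem.

Section~\ref{S-PSP} recalls the scheduling problems, and Section~\ref{S-TA}
fixes the notation. The theorem is stated and proved in Section~\ref{S-TOP}.
Sections~\ref{S-SPSP} and~\ref{S-AVS} give the application to scheduling and an
example, and Section~\ref{S-C} concludes.

\section{Project scheduling problems}
\label{S-PSP}

We use the model of \cite{Krivulin2024}. A project has $n$ activities, and
activity $i$ starts at time $x_{i}$ and finishes at time $y_{i}$. The data are
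the start--start, start--finish and finish--start lags $b_{ij}$, $c_{ij}$ and
$d_{ij}$ (equal to $-\infty$ when absent), a window $[g_{i},h_{i}]$ for each
start, and a deadline $f_{i}$ for each finish. For all $i$, a schedule must
satisfy
\begin{equation}
\begin{gathered}
\max_{j}(b_{ij}+x_{j})\leq x_{i},
\qquad
\max_{j}(c_{ij}+x_{j})=y_{i},
\qquad
\max_{j}(d_{ij}+y_{j})\leq x_{i},
\\
g_{i}\leq x_{i}\leq h_{i},
\qquad
y_{i}\leq f_{i}.
\end{gathered}
\label{E-schedule}
\end{equation}
The first problem is to minimize the makespan $\max_{i}y_{i}-\min_{i}x_{i}$. The
second is to minimize the spread (maximum deviation) of start times
$\max_{i}x_{i}-\min_{i}x_{i}$.

\section{Tropical algebra}
\label{S-TA}

This section contains all the background that the proof requires. The notation
agrees with \cite{Krivulin2024}.

\subsection{Idempotent semifield}

Let $(\mathbb{X},\mathbb{0},\mathbb{1},\oplus,\otimes)$ be an idempotent
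semifield, that is, a commutative semiring with $\mathbb{0}\ne\mathbb{1}$ in
which $x\oplus x=x$ and every nonzero element is invertible. We write $xy$ for
$x\otimes y$, and $x\leq y$ for $x\oplus y=y$. Both operations preserve this
partial order, $\mathbb{0}$ is its least element, and a finite sum is the least
upper bound of its terms. Thus, to bound a sum from above, it suffices to bound
each term. An empty sum is zero.

We do not assume that the order is linear or that roots exist. The minimum of a
function means its least value. For scheduling, the semifield is
$\mathbb{R}_{\max,+}=(\mathbb{R}\cup\{-\infty\},-\infty,0,\max,+)$.

\subsection{Algebra of matrices and vectors}

Matrix operations are defined in the usual way from $\oplus$ and $\otimes$, and
matrices are compared entrywise. We write $\bm{I}$ for the identity matrix,
$\bm{1}$ for the column with all entries $\mathbb{1}$, and $\|\cdot\|$ for the
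sum of all entries of a matrix or vector. The trace is the sum of the diagonal
entries, and satisfies $\tr(\bm{A}\bm{B})=\tr(\bm{B}\bm{A})$. For
$\bm{B}\in\mathbb{X}^{n\times n}$, we put
\begin{equation*}
\Tr(\bm{B})=\tr\bm{B}\oplus\cdots\oplus\tr\bm{B}^{n},
\qquad
\bm{B}^{\ast}=\bm{I}\oplus\bm{B}\oplus\cdots\oplus\bm{B}^{n-1}.
\end{equation*}

A vector is regular if all its entries are nonzero, and a matrix is
column-regular if all its columns are nonzero. The conjugate $\bm{z}^{-}$ of a
row or column $\bm{z}$ is obtained by transposing it and inverting its nonzero
entries. For a regular column $\bm{z}$, we have
\begin{equation}
\bm{z}^{-}\bm{y}\leq\lambda
\quad\Longleftrightarrow\quad
\bm{y}\leq\lambda\bm{z},
\label{E-conj}
\end{equation}
since both sides say that $z_{i}^{-1}y_{i}\leq\lambda$ for all $i$. If $\bm{G}$
is column-regular and $\bm{h}$ is regular, then the row $\bm{h}^{-}\bm{G}$ is
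regular, and two applications of \eqref{E-conj} give
\begin{equation}
\bm{G}\bm{u}\leq\bm{h}
\quad\Longleftrightarrow\quad
\bm{h}^{-}\bm{G}\bm{u}\leq\mathbb{1}
\quad\Longleftrightarrow\quad
\bm{u}\leq(\bm{h}^{-}\bm{G})^{-}.
\label{E-res}
\end{equation}

\section{Tropical optimization problem}
\label{S-TOP}

Given $\bm{B}\in\mathbb{X}^{n\times n}$ and
$\bm{p},\bm{q},\bm{g},\bm{h}\in\mathbb{X}^{n}$, we consider the problem
\begin{equation}
\begin{aligned}
\min_{\bm{x}\ \text{regular}}
&&&
\bm{x}^{-}\bm{p}\bm{q}^{-}\bm{x};
\\
\text{s.t.}
&&&
\bm{B}\bm{x}\leq\bm{x},
\quad
\bm{g}\leq\bm{x}\leq\bm{h}.
\end{aligned}
\label{P-main}
\end{equation}
A regular vector that satisfies the constraints is called feasible. We first
prove a bound on matrix products, and then solve the problem. All exponents of
matrices are nonnegative integers.

\subsection{Bound on matrix products}

\begin{lemma}
\label{L-products}
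Let $\bm{A},\bm{B}\in\mathbb{X}^{n\times n}$ satisfy
$\Tr(\bm{B})\leq\mathbb{1}$ and $\tr(\bm{A}\bm{B}^{\ast})\leq\mathbb{1}$, and let
\begin{equation*}
\bm{G}=\bigoplus_{0\leq i+j\leq n-2}\bm{B}^{i}\bm{A}\bm{B}^{j}\oplus\bm{B}^{\ast}.
\end{equation*}
Then $\bm{B}^{i}\leq\bm{G}$ and $\bm{B}^{i}\bm{A}\bm{B}^{j}\leq\bm{G}$ for all
$i,j\geq0$.
\end{lemma}

\begin{proof}
Call a product $\bm{W}=\bm{W}_{1}\cdots\bm{W}_{m}$ of length $m\geq0$
\emph{simple} if all its factors are $\bm{B}$, except possibly one, which is
$\bm{A}$. A simple product of length $1\leq l\leq n$ has trace at most
$\mathbb{1}$, because this trace is either $\tr\bm{B}^{l}$ or, after a cyclic
shift, $\tr(\bm{A}\bm{B}^{l-1})$.

We show by induction on $m$ that $\bm{W}\leq\bm{G}$ for every simple product. If
$m<n$, then $\bm{W}$ is a summand of $\bm{G}$. Let $m\geq n$. The entry
$(k_{0},k_{m})$ of $\bm{W}$ is a sum of terms
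\begin{equation*}
w=(\bm{W}_{1})_{k_{0}k_{1}}(\bm{W}_{2})_{k_{1}k_{2}}\cdots(\bm{W}_{m})_{k_{m-1}k_{m}}.
\end{equation*}
In each term, $k_{r}=k_{s}$ for some $0\leq r<s\leq n$. The factors of $w$ in
positions $r+1,\ldots,s$ have product at most
$\tr(\bm{W}_{r+1}\cdots\bm{W}_{s})\leq\mathbb{1}$. The remaining factors form a
term of the entry $(k_{0},k_{m})$ of the shorter simple product
$\bm{W}_{1}\cdots\bm{W}_{r}\bm{W}_{s+1}\cdots\bm{W}_{m}$. Hence
$w\leq(\bm{G})_{k_{0}k_{m}}$ by induction.
\end{proof}

\subsection{Minimization of the rank-one form}

The following statement is \cite[Theorem~3]{Krivulin2024}.

\begin{theorem}[Krivulin and Gubanov]
\label{T-main}
Suppose that $\Tr(\bm{B})\leq\mathbb{1}$, that $\bm{h}$ is regular with
$\bm{h}^{-}\bm{B}^{\ast}\bm{g}\leq\mathbb{1}$, and that $\bm{p}$ and $\bm{q}$
are nonzero with $\bm{q}^{-}\bm{p}>\mathbb{0}$. Then the minimum in problem
\eqref{P-main} is
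\begin{equation}
\theta
=
\bigoplus_{0\leq i+j\leq n-2}
(\bm{h}^{-}\bm{B}^{i}\bm{p})(\bm{q}^{-}\bm{B}^{j}\bm{g})
\oplus
\bm{q}^{-}\bm{B}^{\ast}\bm{p},
\label{E-theta}
\end{equation}
and a regular vector $\bm{x}$ is a solution if and only if
\begin{equation}
\bm{x}=\bm{G}\bm{u},
\qquad
\bm{G}
=
\bigoplus_{0\leq i+j\leq n-2}
\theta^{-1}\bm{B}^{i}\bm{p}\bm{q}^{-}\bm{B}^{j}
\oplus
\bm{B}^{\ast},
\label{E-G}
\end{equation}
for some vector $\bm{u}\ne\bm{0}$ such that
\begin{equation}
\bm{g}\leq\bm{u}\leq(\bm{h}^{-}\bm{G})^{-}.
\label{I-u}
\end{equation}
\end{theorem}

\begin{proof}
Since $\theta\geq\bm{q}^{-}\bm{p}>\mathbb{0}$, the matrix $\bm{G}$ is defined.
We have $\bm{G}\geq\bm{I}$, so by \eqref{E-res}, condition \eqref{I-u} means
that $\bm{g}\leq\bm{u}$ and $\bm{G}\bm{u}\leq\bm{h}$.

\emph{Lower bound and necessity.}
Let $\bm{x}$ be feasible, with objective value $\lambda$. Then
$\bm{p}\bm{q}^{-}\bm{x}\leq\lambda\bm{x}$ by \eqref{E-conj}. Together with
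$\bm{B}\bm{x}\leq\bm{x}$, this gives
\begin{equation}
\bm{B}^{i}\bm{p}\bm{q}^{-}\bm{B}^{j}\bm{x}\leq\lambda\bm{x},
\qquad
i,j\geq0.
\label{I-key}
\end{equation}
Multiply \eqref{I-key} by $\bm{h}^{-}$, and use $\bm{g}\leq\bm{x}$ and
$\bm{h}^{-}\bm{x}\leq\mathbb{1}$. Next, multiply \eqref{I-key} with $j=0$ by
$\bm{q}^{-}$, and cancel the nonzero scalar $\bm{q}^{-}\bm{x}$. The results are
\begin{equation}
(\bm{h}^{-}\bm{B}^{i}\bm{p})(\bm{q}^{-}\bm{B}^{j}\bm{g})\leq\lambda,
\qquad
\bm{q}^{-}\bm{B}^{i}\bm{p}\leq\lambda,
\qquad
i,j\geq0.
\label{I-lower}
\end{equation}
Hence $\theta\leq\lambda$. If $\lambda=\theta$, then \eqref{I-key} and
$\bm{B}^{\ast}\bm{x}=\bm{x}$ give $\bm{G}\bm{x}=\bm{x}$, so that \eqref{E-G} and
\eqref{I-u} hold with $\bm{u}=\bm{x}$.

\emph{Sufficiency.}
Put $\bm{A}=\theta^{-1}\bm{p}\bm{q}^{-}$. Then
$\tr(\bm{A}\bm{B}^{\ast})=\theta^{-1}\bm{q}^{-}\bm{B}^{\ast}\bm{p}\leq\mathbb{1}$,
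and Lemma~\ref{L-products} applies with the same matrix $\bm{G}$. Every summand
of $\bm{B}\bm{G}$ is a simple product, so $\bm{B}\bm{G}\leq\bm{G}$. Every
summand of $\bm{A}\bm{G}$ is either $\bm{A}\bm{B}^{j}$ or
\begin{equation*}
\bm{A}\bm{B}^{i}\bm{A}\bm{B}^{j}
=
(\theta^{-1}\bm{q}^{-}\bm{B}^{i}\bm{p})\bm{A}\bm{B}^{j}
\leq
\bm{A}\bm{B}^{j},
\qquad
i+j\leq n-2,
\end{equation*}
so $\bm{A}\bm{G}\leq\bm{G}$ as well. Therefore, a regular vector
$\bm{x}=\bm{G}\bm{u}$ with $\bm{u}$ as in \eqref{I-u} satisfies
\begin{equation*}
\bm{B}\bm{x}\leq\bm{x},
\qquad
\bm{g}\leq\bm{u}\leq\bm{x}\leq\bm{h},
\qquad
\bm{p}\bm{q}^{-}\bm{x}\leq\theta\bm{x}.
\end{equation*}
It is feasible, and its objective value is at most $\theta$ by \eqref{E-conj}.
By the lower bound, it is optimal.

\emph{Attainment.}
The definition of $\theta$ and the assumption on $\bm{h}$ give
\begin{equation*}
\bm{h}^{-}\bm{G}\bm{g}
=
\bigoplus_{0\leq i+j\leq n-2}
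\theta^{-1}(\bm{h}^{-}\bm{B}^{i}\bm{p})(\bm{q}^{-}\bm{B}^{j}\bm{g})
\oplus
\bm{h}^{-}\bm{B}^{\ast}\bm{g}
\leq
\mathbb{1}.
\end{equation*}
By \eqref{E-res}, the regular vector $\bm{u}=(\bm{h}^{-}\bm{G})^{-}$ satisfies
\eqref{I-u}. The vector $\bm{G}\bm{u}\geq\bm{u}$ is then regular, and attains
the value $\theta$.
\end{proof}

The assumption $\bm{q}^{-}\bm{p}>\mathbb{0}$ was used only to ensure that
$\theta>\mathbb{0}$, and may be replaced by this weaker condition. The proof
also shows that the regular vectors $\bm{u}$ in \eqref{I-u} generate exactly the
solution set. If $\bm{g}$ has zero entries, other vectors $\bm{u}$ may give an
irregular $\bm{G}\bm{u}$, which is why the theorem is stated for regular
$\bm{x}$.

Neither Lemma~\ref{L-products} nor \eqref{I-lower} restricts the exponents, and
this gives shorter formulas.

\begin{corollary}
\label{C-closed}
Under the conditions of Theorem~\ref{T-main},
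\begin{equation}
\theta
=
(\bm{h}^{-}\bm{B}^{\ast}\bm{p})(\bm{q}^{-}\bm{B}^{\ast}\bm{g})
\oplus
\bm{q}^{-}\bm{B}^{\ast}\bm{p},
\qquad
\bm{G}
=
\theta^{-1}\bm{B}^{\ast}\bm{p}\bm{q}^{-}\bm{B}^{\ast}
\oplus
\bm{B}^{\ast}.
\label{E-closed}
\end{equation}
\end{corollary}

\begin{proof}
Expanding the stars gives the terms of \eqref{E-theta} and \eqref{E-G}, and
further terms with $i+j>n-2$. In the first formula, these are at most $\theta$
by \eqref{I-lower} applied to an optimal vector. In the second, they are at most
$\bm{G}$ by Lemma~\ref{L-products}.
\end{proof}

The expression for $\bm{G}$ in \eqref{E-closed} has the form familiar from
regular algebra for the star of a matrix after a rank-one change, an analogue of
the Sherman--Morrison--Woodbury formula (cf.\ \cite{Backhouse1975}).

Once $\bm{B}^{\ast}$ is known, formulas \eqref{E-closed} and \eqref{I-u} take
$O(n^{2})$ operations. With the Floyd--Warshall algorithm for $\bm{B}^{\ast}$,
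the total is $O(n^{3})$, as in \cite{Krivulin2024}.

\section{Solution of project scheduling problems}
\label{S-SPSP}

We collect the data of Section~\ref{S-PSP} into matrices $\bm{B},\bm{C},\bm{D}$
and vectors $\bm{f},\bm{g},\bm{h}$ over $\mathbb{R}_{\max,+}$. Put
$\bm{E}=\bm{C}$ for the makespan, and $\bm{E}=\bm{I}$ for the spread of start
times. With the constraints \eqref{E-schedule}, both problems become
\begin{equation}
\begin{aligned}
\min_{\bm{x}\ \text{regular},\ \bm{y}}
&&&
\bm{x}^{-}\bm{1}\bm{1}^{T}\bm{E}\bm{x};
\\
\text{s.t.}
&&&
\bm{B}\bm{x}\leq\bm{x},
\quad
\bm{C}\bm{x}=\bm{y},
\quad
\bm{D}\bm{y}\leq\bm{x},
\quad
\bm{g}\leq\bm{x}\leq\bm{h},
\quad
\bm{y}\leq\bm{f}.
\end{aligned}
\label{P-schedule}
\end{equation}
The reduction used in \cite[Theorems~4 and~5]{Krivulin2024} now gives those two
results in the following form.

\begin{theorem}
\label{T-schedule}
Let $\bm{C}$ be column-regular, and let $\bm{f}$ and $\bm{h}$ be regular. Put
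$\bm{R}=\bm{B}\oplus\bm{D}\bm{C}$ and
$\bm{s}^{-}=\bm{f}^{-}\bm{C}\oplus\bm{h}^{-}$, and suppose that
$\Tr(\bm{R})\leq\mathbb{1}$ and $\bm{s}^{-}\bm{R}^{\ast}\bm{g}\leq\mathbb{1}$.
Then the minimum in \eqref{P-schedule} is
\begin{equation*}
\theta
=
\|\bm{s}^{-}\bm{R}^{\ast}\|\,\|\bm{E}\bm{R}^{\ast}\bm{g}\|
\oplus
\|\bm{E}\bm{R}^{\ast}\|,
\end{equation*}
and the optimal schedules are
\begin{equation*}
\bm{x}=\bm{G}\bm{u},
\qquad
\bm{y}=\bm{C}\bm{G}\bm{u},
\qquad
\bm{G}
=
\theta^{-1}\bm{R}^{\ast}\bm{1}\bm{1}^{T}\bm{E}\bm{R}^{\ast}
\oplus
\bm{R}^{\ast},
\end{equation*}
where $\bm{u}$ is regular and $\bm{g}\leq\bm{u}\leq(\bm{s}^{-}\bm{G})^{-}$.
\end{theorem}

\begin{proof}
Substitute $\bm{y}=\bm{C}\bm{x}$. The inequalities $\bm{B}\bm{x}\leq\bm{x}$ and
$\bm{D}\bm{C}\bm{x}\leq\bm{x}$ together say that $\bm{R}\bm{x}\leq\bm{x}$. By
\eqref{E-conj}, the inequalities $\bm{C}\bm{x}\leq\bm{f}$ and
$\bm{x}\leq\bm{h}$ together say that $\bm{s}^{-}\bm{x}\leq\mathbb{1}$, that is,
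$\bm{x}\leq\bm{s}$. Apply Theorem~\ref{T-main} and Corollary~\ref{C-closed} with
$\bm{R}$ and $\bm{s}$ in place of $\bm{B}$ and $\bm{h}$, and with
$\bm{p}=\bm{1}$ and $\bm{q}^{-}=\bm{1}^{T}\bm{E}$, for which
$\bm{q}^{-}\bm{p}=\|\bm{E}\|>\mathbb{0}$.
\end{proof}

\section{Application to vaccination scheduling}
\label{S-AVS}

We illustrate the shorter formulas on the five vaccination sessions of
\cite[Section~6]{Krivulin2024}.

\begin{example}
The matrix $\bm{C}$ is diagonal with entries $4,4,5,5,3$. All release times are
$0$, all finish deadlines are $12$, and $\bm{h}=(4,5,8,9,5)^{T}$. Thus
$\bm{g}=\bm{1}$ and $\bm{s}=(4,5,7,7,5)^{T}$. The precedence relations given
there lead to
\begin{equation*}
\bm{R}^{\ast}
=
\begin{pmatrix}
0 & \mathbb{0} & \mathbb{0} & 0 & \mathbb{0}\\
1 & 0 & \mathbb{0} & 1 & \mathbb{0}\\
4 & 3 & 0 & 4 & -1\\
0 & \mathbb{0} & \mathbb{0} & 0 & \mathbb{0}\\
5 & 4 & -1 & 5 & 0
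\end{pmatrix},
\qquad
\bm{R}^{\ast}\bm{1}
=
\begin{pmatrix}0\\1\\4\\0\\5\end{pmatrix},
\qquad
\|\bm{s}^{-}\bm{R}^{\ast}\|=0.
\end{equation*}

For the makespan, $\bm{1}^{T}\bm{C}\bm{R}^{\ast}=(9,8,5,9,4)$ and $\theta=9$.
Both bounds on $\bm{u}$ give the start times $(0,1,4,0,5)^{T}$, so the optimal
schedule is unique. For the spread of start times,
$\bm{1}^{T}\bm{R}^{\ast}=(5,4,0,5,0)$ and $\theta=5$. The earliest and latest
optimal start times are $(0,1,4,0,5)^{T}$ and $(0,1,5,0,5)^{T}$.

These results agree with \cite{Krivulin2024}. In each case, $\bm{G}$ is found
from one product of a column and a row, in place of the ten such products in
\eqref{E-G}.
\end{example}

\section{Conclusions}
\label{S-C}

The constrained rank-one problem can be solved without the theory of conjugate
quadratic forms of arbitrary rank. Inequality \eqref{I-key} gives the lower
bound and shows that every minimizer is fixed by $\bm{G}$. Cycle deletion gives
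$\bm{B}\bm{G}\leq\bm{G}$ and $\bm{p}\bm{q}^{-}\bm{G}\leq\theta\bm{G}$, from
which the converse follows. This proves the theorem of Krivulin and Gubanov with
its original summation ranges, over any idempotent semifield, and yields the
factored formulas \eqref{E-closed}.

\end{document}
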